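\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{The value of shared randomness in certifying a given quantum state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantum state certification one measures copies of an unknown state to decide whether it equals a known state $\sigma$ or is $\eps$-far from it in trace norm. Liu and Acharya showed that, for unentangled measurements, shared randomness lowers the worst-case copy complexity from $d^2/\eps^2$ to $d^{3/2}/\eps^2$. We ask which reference states benefit from shared randomness, and how many random bits they need. For $\sigma$ of rank $r$, and $\eps$ below a constant multiple of $r$ times its median nonzero eigenvalue, we show that the copy complexity with $s$ shared bits is
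\[
\Theta\Big(\frac{\sqrt r}{\eps^2}\big(\|\sigma\|_{1/2}+2^{-s/2}\|\sigma\|_{2/5}\big)\Big).
\]
Thus fixed measurements are governed by the Schatten $2/5$-quasinorm, and the number of useful bits is a difference of R\'enyi entropies, $3H_{2/5}(\sigma)-2H_{1/2}(\sigma)$. A second formula covers every $\sigma$ and every $\eps$ below a universal constant, up to rescaling $\eps$ by $O(\log^{5/4}(1/\eps))$. With unlimited randomness, it closes a polynomial gap in the instance-dependent bounds of Chen, Li and O'Donnell.

The lower bounds use a nonlinear measurement-dependent construction. We project a shifted Gaussian vector onto a convex set of states, in a metric determined by the measurement.
\end{abstract}

\section{Introduction}

Let $\sigma\in\mathbb C^{d\times d}$ be a known quantum state. To \emph{certify} $\sigma$ is to decide, from $n$ copies of an unknown state $\rho$, whether $\rho=\sigma$ or $\|\rho-\sigma\|_1>\eps$. We consider non-adaptive unentangled measurements: each copy is measured separately, and no measurement depends on earlier outcomes. Such schemes differ in how far the measurements of different copies can be coordinated.
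\begin{enumerate}
\item \textbf{Fixed measurements.} One POVM is prepared for each copy.
\item \textbf{Measurements with $m$ settings.} A list of $m$ POVMs is prepared for each copy, and a shared random seed selects one POVM from each list. A scheme that uses $s$ shared bits has $m=2^s$ settings.
\item \textbf{Randomized measurements.} The POVMs depend on the seed in any way. We regard this as $m=\infty$.
\end{enumerate}
Liu and Acharya~\cite{LA24} proved that in the worst case the first model needs $\Theta(\sqrt d)$ times as many copies as the third. Their hard instance is the maximally mixed state. An experimenter has one particular target, often a nearly pure one, and can prepare only so many settings. This raises the question that we answer here: \emph{for a given reference state, how many copies does each shared random bit save?}

\subsection{Prior works}

With entangled measurements the worst-case copy complexity is $\Theta(d/\eps^2)$~\cite{OW15,BOW19}. With randomized unentangled measurements it is $\Theta(d^{3/2}/\eps^2)$~\cite{BCL20,CLO22}, even if they are adaptive~\cite{CHLL22}. With fixed ones it is $\Theta(d^2/\eps^2)$~\cite{Yu21,LA24}.

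\paragraph{Dependence on the reference state.}
Write $\|\sigma\|_\gamma=(\Tr\sigma^\gamma)^{1/\gamma}$. For randomized measurements, Chen, Li and O'Donnell~\cite{CLO22} proved upper and lower bounds of the form $\sqrt{\operatorname{rank}\sigma'}\,\|\sigma'\|_{1/2}/\eps^2$, up to factors polylogarithmic in $d/\eps$. Here $\sigma'$ is obtained by deleting the smallest eigenvalues of $\sigma$. The deleted mass is of order $\eps^2$ in the upper bound and $\eps$ in the lower bound, so the two can differ polynomially. This gap is pointed out in~\cite{CHLL22}, where the lower bound is extended to adaptive schemes.

For fixed measurements, Wadhwa and Chen~\cite[Theorem 4.2]{WC26} obtain an instance-dependent upper bound by bucketing the spectrum. Their lower bounds concern the worst case. We know of no matching instance-dependent lower bound for fixed measurements, and of no tight bound for an intermediate number of shared bits.

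\subsection{New results}

Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $\sigma$, with $d\ge2$. Let $n_m(\sigma,\eps)$ be the copy complexity with $m$ settings, defined in Section~\ref{sec:setup}. Our lower bounds allow a seed of any length. Our algorithms use at most $\log_2m$ uniform bits.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that for every state $\sigma$ of rank $r$, every $0<\eps\le c\,r\,p_{\lceil r/2\rceil}$ and every $1\le m\le\infty$,
\[
n_m(\sigma,\eps)=\Theta\left(\frac{\sqrt r}{\eps^2}\Big(\|\sigma\|_{1/2}+\frac{\|\sigma\|_{2/5}}{\sqrt m}\Big)\right),
\]
with universal implied constants. In particular, $n_1(\sigma,\eps)=\Theta(\sqrt r\,\|\sigma\|_{2/5}/\eps^2)$.
\end{theorem}

Let $H_\gamma(\sigma)=\frac{\gamma}{1-\gamma}\log_2\|\sigma\|_\gamma$ denote the R\'enyi entropy.

\begin{corollary}\label{cor:bits}
In the range of Theorem~\ref{thm:main},
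\[
\frac{n_{2^s}(\sigma,\eps)}{n_\infty(\sigma,\eps)}=\Theta\big(1+2^{(s^*-s)/2}\big),\qquad s^*=3H_{2/5}(\sigma)-2H_{1/2}(\sigma).
\]
Moreover, $\max_\sigma n_m(\sigma,\eps)=\Theta\big(d^2/(\eps^2\sqrt{\min\{m,d\}})\big)$ for all $\eps\le c$.
\end{corollary}

Up to an overall constant, each of the first $s^*$ bits saves a factor $\sqrt2$, and further bits save nothing.

When $\eps$ is larger than Theorem~\ref{thm:main} allows, some entries of $\rho$ need not be examined. The next theorem identifies them. Let $T_k=\sum_{i\ge k}p_i$, and for $0<\eta\le1$ put
\begin{equation}\label{eq:psi}
\Psi_m(\sigma,\eta)=\frac1{\eta^2}\max\Big\{k\sqrt l\;T_k\sqrt{1+k/m}\ :\ 1\le k\le l\le d,\ \ T_kT_l\ge\eta^2\Big\}.
\end{equation}

\begin{theorem}\label{thm:all}
There are universal constants $c,C>0$ such that for every state $\sigma$, every $0<\eps\le c$ and every $1\le m\le\infty$,
\[
\Psi_m(\sigma,C\eps)\ \le\ n_m(\sigma,\eps)\ \le\ \Psi_m\Big(\sigma,\frac{c\,\eps}{\log^{5/4}(1/\eps)}\Big).
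\]
\end{theorem}

The correct truncation therefore acts on \emph{pairs} of indices, through the condition $T_kT_l\gtrsim\eps^2$. The two truncations of~\cite{CLO22} are its extreme cases $k=l$ and $k=1$.

The exponent $5/4$ cannot be lowered. For $p_i\propto i^{-5/2}$ we have $T_k=O(k^{-3/2})$, so $\Psi_1(\sigma,\eta)=O(\sqrt d/\eta^2)$ for all $\eta$. On the other hand, Theorem~\ref{thm:main} gives $n_1=\Theta(\sqrt d\log^{5/2}(d)/\eps^2)$ when $\eps$ is a small multiple of $d^{-3/2}$.

\begin{table}[h]
\centering
\def\arraystretch{1.7}
\begin{tabular}{|c|c|c|}
\hline
Reference state & Fixed & Randomized\\\hline
$\eye/d$ & $d^2/\eps^2$ \cite{Yu21,LA24} & $d^{3/2}/\eps^2$ \cite{BCL20}\\\hline
Rank $r$, $\eps\le c\,r\,p_{\lceil r/2\rceil}$ & $\sqrt r\,\|\sigma\|_{2/5}/\eps^2$ & $\sqrt r\,\|\sigma\|_{1/2}/\eps^2$ \ $\dagger$\\\hline
$(1-\delta)\ket\psi\bra\psi+\delta\eye/d$, \ $\eps\le c\delta$ & $(\sqrt d+\delta d^2)/\eps^2$ & $(\sqrt d+\delta d^{3/2})/\eps^2$ \ $\dagger$\\\hline
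$p_i\propto i^{-\gamma}$, \ $\gamma>1$ & $\eps^{-2-\frac{1+(2-\gamma)_+}{\gamma-1}}$ & $\eps^{-2-\frac{1+(3/2-\gamma)_+}{\gamma-1}}$\\\hline
\end{tabular}
\caption{Copy complexities given by Theorems~\ref{thm:main} and~\ref{thm:all}. Entries marked $\dagger$ were known up to logarithmic factors~\cite{CLO22}. The last row is for fixed $\gamma$ and $d$ large in terms of $\eps$, and omits powers of $\log(1/\eps)$.}
\label{tab}
\end{table}

Table~\ref{tab} gives some examples. Its last row follows from~\eqref{eq:psi}, since $T_k\asymp k^{1-\gamma}$ and the constraint becomes $kl\lesssim\eta^{-2/(\gamma-1)}$. For a depolarized pure state, shared randomness helps exactly when $\delta\gg d^{-3/2}$. For a power law, it gives a polynomial saving exactly when $\gamma<2$. At $\gamma=7/4$ the fixed rate is $\eps^{-11/3}$ and the randomized rate is $\eps^{-10/3}$. The bounds of~\cite{CLO22} place the latter between $\eps^{-3}$ and $\eps^{-4}$.

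\subsection{Our techniques}

\paragraph{Where the exponents come from.}
The following calculation is only a guide to the proofs. Work in the eigenbasis of $\sigma$. A measurement has a bounded amount of information to spend on each column of $\rho-\sigma$. Suppose that it gives row $i$ a share $\alpha_i$ of this information, and that the tester gives row $i$ a share $\tau_i$ of the error $\eps$. A fixed measurement must cover all entries, and a chi-square test then needs about $\eps^{-2}(r\sum_ip_i^2/(\tau_i^2\alpha_i^2))^{1/2}$ copies. The best choice is $\alpha_i=\tau_i\propto p_i^{2/5}$. With a shared seed, all copies can concentrate on the same random entries. This replaces $\alpha_i^2$ by $\alpha_i$, and the best choice becomes $\alpha_i=\tau_i\propto p_i^{1/2}$.

\paragraph{Why linear perturbations do not suffice.}
The lower bound of~\cite{LA24} adds random signs along the eigenvectors of the L\"uders channel with the smallest eigenvalues. Consider instead a state with $k$ equal eigenvalues of total mass $w$, and $D\gg k$ equal eigenvalues of total mass $x$. If we perturb only the $k\times D$ off-diagonal block, positivity limits its trace norm to $\sqrt{wxk/D}$. Yet there are states with the same diagonal in which this block has trace norm $\sqrt{wx}$. They carry a correction in the $D\times D$ block that is quadratic in the perturbation. Hiding the off-diagonal block in a subspace to which the measurement is insensitive does nothing to hide this correction.

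\paragraph{A nonlinear measurement-dependent construction.}
We begin with a random perturbation that has the right quadratic term and ignores the measurement. Let $K$ be the convex hull of its values. We project a Gaussian vector onto $K$, in a metric that penalizes the directions to which the measurement is sensitive. The result is a valid perturbation because $K$ is convex. A suitable shift of the Gaussian makes its mean exactly zero. Since projection is a contraction, the result fluctuates little in \emph{every} direction that the measurement can see. The only input required is a bound on the \emph{average} chi-square divergence of the initial perturbation.

\subsection{Related works}

\paragraph{Quantum state certification.}
Separations between fixed and randomized schemes are known for measurements with few outcomes~\cite{LA24b} and under quantum communication constraints~\cite{DSW26}. Instance-dependent bounds for entangled measurements appear in~\cite{OW25}. The use of off-diagonal blocks as hard instances is due to~\cite{CLO22}. The $2/5$-quasinorm also occurs in that paper, without the factor $\sqrt r$, in an intermediate lower bound for randomized schemes that is shown there not to be tight. Choosing the hard instance after the measurement is the idea of~\cite{LA24}, which builds on~\cite{ACT20}.

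\paragraph{Classical testing.}
Valiant and Valiant~\cite{VV17} showed that the $2/3$-quasinorm governs identity testing of distributions. Acharya, Canonne, Han, Sun and Tyagi~\cite{ACHST20} found the tradeoff between shared bits and samples in distributed identity testing, where each useful bit also saves a factor $\sqrt2$. From them we take the ideas of summing the information matrices over all seeds and of derandomizing a compression step. Wei, Wainwright and Guntuboyina~\cite{WWG19} used the projection of a Gaussian vector onto a cone as a prior in testing lower bounds. Our construction adds the measurement-dependent metric and the centering shift.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} states a general lower bound and deduces the lower bounds in both theorems. Section~\ref{sec:proof} proves the general bound. Section~\ref{sec:upper} gives the algorithm. Four auxiliary lemmas are proved in the appendices.

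\section{Preliminaries}\label{sec:prelim}

We take $\sigma=\sum_ip_i\ket i\bra i$, and set $p_i=0$ for $i>d$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants. We will use the following consequence of~\eqref{eq:psi}:
\begin{equation}\label{eq:scale}
\Psi_m(\sigma,\eta/t)\ge t^2\,\Psi_m(\sigma,\eta)\quad\text{for }t\ge1,\qquad \Psi_m(\sigma,\eta)\ge\eta^{-2}.
\end{equation}

\subsection{Problem setup}\label{sec:setup}

A POVM is a finite family $\mathcal M=\{M_x\}$ of positive semidefinite matrices with sum $\eye$. On the state $\rho$ it returns $x$ with probability $\Tr\rho M_x$.

A \emph{scheme with $m$ settings} has a list of at most $m$ POVMs for each of the $n$ copies. A seed $U$, independent of $\rho$, selects one POVM from each list. For $m=\infty$ the lists are unrestricted. The tester sees $U$ and all outcomes. The scheme \emph{certifies} $\sigma$ if it accepts $\sigma$ with probability at least $2/3$, and rejects each $\rho$ with $\|\rho-\sigma\|_1>\eps$ with probability at least $2/3$. The whole scheme may depend on $\sigma$ and $\eps$. The least possible $n$ is $n_m(\sigma,\eps)$.

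\subsection{Information forms}

For Hermitian matrices $A,B$ supported on the support of $\sigma$, define
\[
\ip AB_{\mathcal M}=\sum_{x:\ \Tr\sigma M_x>0}\frac{\Tr(AM_x)\Tr(BM_x)}{\Tr\sigma M_x}.
\]
This is the Fisher information of $\mathcal M$ at $\sigma$. For $\sigma=\eye/d$ and a rank-one POVM it equals $d\Tr(A\,\mathcal H(B))$, where $\mathcal H$ is the L\"uders channel of~\cite{LA24}. An \emph{information form} is any average of such forms. Given a scheme, $\ip\cdot\cdot_U$ denotes the average over the $n$ POVMs selected by $U$.

Let $E_{ij}=\ket i\bra j+\ket j\bra i$. The next two bounds are versions of the Gill--Massar~\cite{GM00} and Braunstein--Caves~\cite{BC94} inequalities. They are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:info}
Let $\ip\cdot\cdot$ be an information form with seminorm $\|\cdot\|$. With indices ranging over the support of $\sigma$, for every $j$ and every $B$,
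\[
\text{(a)}\quad\sum_{i\ne j}p_i\|E_{ij}\|^2\le4,\qquad\qquad
\text{(b)}\quad\sum_{i<i'}p_i\ip{E_{ii'}}B^2\le4\|B\|^2.
\]
\end{lemma}

\section{Lower bound framework for schemes with $m$ settings}\label{sec:lower}

Our hard instances couple several groups of rows to one group of columns.

\begin{definition}\label{def:config}
A \emph{configuration} for $\sigma$ consists of disjoint index sets $I_0,\dots,I_A,J$ and the following data, all positive:
\begin{itemize}
\item a number $D\ge\frac14\sum_a|I_a|$ and a probability vector $(\pi_j)_{j\in J}$ with $\pi_j\le1/D$;
\item numbers $k_a$ with $k_{a+1}\ge2k_a$, and for each $a$ a probability vector $(\theta_i)_{i\in I_a}$ with $\theta_i\le1/k_a$;
\item masses $w_a,x_a$ with $w_a\theta_i\le p_i$ for $i\in I_a$, and $(\sum_ax_a)\pi_j\le p_j$ for $j\in J$.
\end{itemize}
We put $e_a=\sqrt{w_ax_a}$, $\Gamma=\sum_ae_a$ and $\mu_a=x_a/k_a$.
\end{definition}

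\begin{theorem}\label{thm:lower}
There is a universal constant $c_*>0$ such that, for every configuration and every $\eps\le c_*\Gamma$,
\[
n_m(\sigma,\eps)\gtrsim\max\left\{\frac{\sqrt D}{\max_a\mu_a},\ \ \Gamma\sqrt{\frac{D}{m\sum_aw_a\mu_a^3}}\right\}.
\]
\end{theorem}

We first deduce the two lower bounds from this theorem. In both we arrange that $\Gamma=\eps/c_*$.

\subsection{The lower bound in Theorem~\ref{thm:all}}

Let $\eta=6\Gamma$, which we may assume is at most $1/2$. Let $(k,l)$ attain the maximum in~\eqref{eq:psi}. By~\eqref{eq:scale} it suffices to show $n_m\gtrsim\Psi_m(\sigma,\eta)$.

Suppose first that $l\ge2$. Let $l'\ge l$ be the largest index with $T_{l'}\ge T_l/2$. Define the nonincreasing sequences
\[
y_i=\min\{p_i,T_k/k\}\quad(i\le l'),\qquad u_j=\min\{p_j,T_{l'}/l'\}\quad(j\le d).
\]
If $p_k\ge T_k/k$, the first $k$ terms of $y$ sum to $T_k$. Otherwise $\sum y_i\ge T_k-T_{l'+1}\ge T_k/2$. In either case the odd-indexed terms of $y$ sum to at least $T_k/4$. The same argument gives $\sum u_j\ge T_{l'}$, so the even-indexed terms of $u$ sum to at least $(T_{l'}-u_1)/2\ge T_{l'}/4\ge T_l/8$.

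Let $I_0$ consist of the odd $i\le l'$, and $J$ of the even $j$ with $p_j>0$. Let $\theta$ and $\pi$ be the normalizations of $y$ and $u$ on these sets. Put
\[
k_0=k/4,\qquad D=l'/4,\qquad w_0=T_k/4,\qquad x_0=\Gamma^2/w_0.
\]
Since $T_kT_l\ge36\Gamma^2$, we have $x_0\le T_l/8$. So this is a configuration, with $\mu_0=16\Gamma^2/(kT_k)$. Theorem~\ref{thm:lower} gives
\[
n_m\gtrsim\frac{\sqrt D}{\mu_0}\max\{1,\sqrt{k_0/m}\}\gtrsim\Psi_m(\sigma,\eta).
\]

Now suppose that $l=1$, so that $\Psi_m(\sigma,\eta)\le\sqrt2/\eta^2$. The pair $(1,2)$ would give a larger value, so it is not admissible. Hence $T_2<1/4$. Let $V$ rotate the plane of $\ket1,\ket2$ by an acute angle $t$ with $\sin t=2\eps$, and let $\rho=V\sigma V^\dagger$. Then $\|\rho-\sigma\|_1=2(p_1-p_2)\sin t>\eps$. The two states have purifications with overlap $\Tr V\sigma\ge\cos t$. Therefore $\frac12\|\rho^{\otimes n}-\sigma^{\otimes n}\|_1\le\sqrt{1-\cos^{2n}t}\le2\eps\sqrt n$, and $n_m\gtrsim\eps^{-2}$. \qed

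\subsection{The lower bound in Theorem~\ref{thm:main}}

For $r\le2$ the claim is $n_m\gtrsim\eps^{-2}$, which follows from the bound just proved. Let $r\ge3$ and $\bar p=p_{\lceil r/2\rceil}$. Let $A$ be the largest integer with $2^{A+1}\le\lceil r/2\rceil$, and let $D=2^A>r/8$. Take the integer intervals $I_a=(2^{a-1},2^a]$ for $0\le a\le A$ and $J=(D,2D]$, with uniform $\theta$ and $\pi$. Let $k_a=2^{a-1}$, so that $D/2\le\sum_ak_a\le D$.

Write $q_a=p_{2^a}$. For $\gamma\in\{1/2,2/5\}$ put
\[
Z=\sum_{a\le A}k_aq_a^\gamma,\qquad w_a=k_aq_a,\qquad x_a=\Gamma^2k_aq_a^{2\gamma-1}/Z^2.
\]
Then $\sum_ae_a=\Gamma$. Since $q_a\ge\bar p$ and $2\gamma-1\le0$, we have $\sum_ax_a\le4\Gamma^2/(D\bar p)$. This is at most $D\bar p$ when $\eps\le c_*r\bar p/16$, and then we have a configuration. Also $Z\ge\frac12\sum_{i\le D}p_i^\gamma\ge\frac1{16}\|\sigma\|_\gamma^\gamma$.

For $\gamma=1/2$ every $\mu_a$ equals $\Gamma^2/Z^2$. The first bound of Theorem~\ref{thm:lower} gives $n_m\gtrsim\sqrt r\,\|\sigma\|_{1/2}/\eps^2$.

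For $\gamma=2/5$ we have $\sum_aw_a\mu_a^3=\Gamma^6/Z^5$. The second bound gives $n_m\gtrsim\sqrt{r/m}\,\|\sigma\|_{2/5}/\eps^2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}

Fix a configuration, and a scheme with $m$ settings that certifies $\sigma$ from $n$ copies.

\subsection{Le Cam's method}

We use the following truncated form of the chi-square method. It is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lecam}
Let $g,g'$ be i.i.d.\ and independent of $U$. Suppose that $\sigma+\Delta(g)$ is always a state supported on the support of $\sigma$, and that $\Pr[\|\Delta(g)\|_1>\eps]\ge c_0>0$. Suppose that $\ip{\Delta(g)}{\Delta(g')}_U=X_1+X_2$, where for all integers $q\ge1$,
\[
(\E_g|X_1|^q)^{1/q}\le q\,\nu_1(U,g'),\qquad(\E_{g'}|X_2|^q)^{1/q}\le q\,\nu_2(U,g).
\]
If $\E\nu_1^2$ and $\E\nu_2^2$ are at most $\nu^2$, then $n\ge c'/\nu$, where $c'>0$ depends only on $c_0$.
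\end{lemma}

\subsection{Hard instance construction}

\paragraph{A measurement-independent perturbation.}
Let
\[
\sigma_a=w_a\sum_{i\in I_a}\theta_i\ket i\bra i+x_a\sum_{j\in J}\pi_j\ket j\bra j,
\]
so that $\sum_a\sigma_a\preceq\sigma$. For signs $\xi\in\{\pm1\}^{I_a\times J}$ define
\[
\ket{v_i}=\sqrt{w_a}\ket i+\sqrt{x_a}\sum_{j\in J}\xi_{ij}\sqrt{\pi_j}\ket j,\qquad
\Delta_a^0(\xi)=\sum_{i\in I_a}\theta_i\ket{v_i}\bra{v_i}-\sigma_a.
\]
The diagonal cancels, and
\begin{equation}\label{eq:base}
\Delta_a^0(\xi)=e_a\sum_{i\in I_a,\,j\in J}\theta_i\sqrt{\pi_j}\,\xi_{ij}E_{ij}
+x_a\sum_{j<j'\in J}\sqrt{\pi_j\pi_{j'}}\Big(\sum_{i\in I_a}\theta_i\xi_{ij}\xi_{ij'}\Big)E_{jj'}.
\end{equation}
Let $K_a$ be the convex hull of these matrices. Every $\Delta_a\in K_a$ is traceless and satisfies $\sigma_a+\Delta_a\succeq0$. Hence $\sigma+\sum_a\Delta_a$ is a state, supported on the support of $\sigma$, for any choice of $\Delta_a\in K_a$.

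For uniform $\xi$, the entries of $\Delta_a^0$ above the diagonal have mean zero. They are uncorrelated, because they involve different monomials. Since $\theta_i\le1/k_a$, both sums in~\eqref{eq:base} satisfy
\begin{equation}\label{eq:var}
\E(\Delta_a^0)_{ij}^2\le\mu_a\,\pi_j\,(\sigma_a)_{ii}\qquad\text{for }j\in J\text{ and }i\in(I_a\cup J)\setminus\{j\}.
\end{equation}
Thus, for any information form,
\begin{equation}\label{eq:share}
\E\|\Delta_a^0\|^2\le4\mu_a\alpha_a,\qquad\text{where}\quad
\alpha_a=\frac14\sum_{j\in J}\pi_j\sum_{i\ne j}(\sigma_a)_{ii}\|E_{ij}\|^2.
\end{equation}
Lemma~\ref{lem:info}(a) gives $\sum_a\alpha_a\le1$.

\paragraph{Adapting it to the measurement.}
Give $\mathbb R^{I_a\times J}$ the inner product $(g,z)_a=\sum\theta_i\pi_jg_{ij}z_{ij}$, with norm $|\cdot|_a$. The weights sum to one and are at most $1/(k_aD)$. Define a linear map $z_a$ into this space by
\[
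z_a(\Delta)_{ij}=\frac{\Delta_{ij}}{e_a\theta_i\sqrt{\pi_j}},\qquad\text{so that}\quad z_a(\Delta_a^0(\xi))=\xi.
\]
The next lemma is the main step of the proof. It turns an average bound such as~\eqref{eq:share} into a Lipschitz bound.

\begin{lemma}\label{lem:project}
Let $\|\cdot\|$ be the seminorm of an information form, and let $F>0$ satisfy $\E\|\Delta_a^0\|^2\le F$. There is a map $\Delta_a:\mathbb R^{I_a\times J}\to K_a$ such that, for all $g,g'$,
\begin{equation}\label{eq:lip}
\big|z_a(\Delta_a(g)-\Delta_a(g'))\big|_a^2+\frac1F\|\Delta_a(g)-\Delta_a(g')\|^2\le|g-g'|_a^2,
\end{equation}
and such that, for standard Gaussian $g$,
\[
\E\Delta_a(g)=0,\qquad\E\big(g,z_a(\Delta_a(g))\big)_a\ge\tfrac1{10}.
\]
\end{lemma}

\begin{proof}
We drop the subscript $a$. On the real span $V$ of $K$, define an inner product $[\cdot,\cdot]$ by
\[
[Y,Y]=|z(Y)|^2+\|Y\|^2/F+\delta\Tr Y^2.
\]
Here $\delta>0$ is small enough that $\E[\Delta^0,\Delta^0]\le3$. Let $\hat g\in V$ represent the functional $Y\mapsto(g,z(Y))$. The map $g\mapsto\hat g$ is linear, and $[\hat g,\hat g]\le|g|^2$.

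Let $P$ be the nearest-point projection onto $K$ in this inner product, and let
\[
\varphi(v)=\max_{Y\in K}\big\{[v,Y]-\tfrac12[Y,Y]\big\}.
\]
The maximum is attained at $Y=P(v)$. The function $\varphi$ is convex and differentiable, with bounded gradient $P$.

The origin is the uniform average of the points $\Delta^0(\xi)$, so it is an interior point of $K$ in $V$. Hence $\varphi(v)\to\infty$ as $v\to\infty$. By Jensen's inequality $\E\varphi(\hat g+v)\ge\varphi(v)$, so the function $v\mapsto\E\varphi(\hat g+v)$ has a minimizer $v_0$. Define
\[
\Delta(g)=P(\hat g+v_0).
\]
The gradient vanishes at $v_0$, which says that $\E\Delta(g)=0$. Projection onto a convex set is a contraction, which gives~\eqref{eq:lip}.

For the last claim, let $Y_0=\Delta^0(\operatorname{sign}g)$ and $t\in[0,1]$. Then $tY_0\in K$, so
\[
[\hat g+v_0,\Delta(g)]\ge\varphi(\hat g+v_0)\ge t[\hat g+v_0,Y_0]-\tfrac{t^2}2[Y_0,Y_0].
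\]
Take expectations. The terms with $v_0$ vanish, because $\Delta(g)$ and $Y_0$ both have mean zero. We obtain
\[
\E(g,z(\Delta(g)))\ge t\sqrt{2/\pi}-\tfrac32t^2.
\]
At $t=\frac13\sqrt{2/\pi}$ the right side is $1/(3\pi)>1/10$.
\end{proof}

Averaging~\eqref{eq:lip} over an independent Gaussian $g'$, and using $\E\Delta_a(g')=0$, gives
\begin{equation}\label{eq:cons}
|z_a(\Delta_a(g))|_a\le|g|_a+1,\qquad\E\|\Delta_a(g)\|^2\le F.
\end{equation}

\paragraph{The trace distance.}
From now on $g=(g_a)_a$ is a family of independent standard Gaussian arrays $g_a\in\mathbb R^{I_a\times J}$.

\begin{lemma}\label{lem:far}
Let $\mathcal A\subseteq\{0,\dots,A\}$ satisfy $\sum_{a\in\mathcal A}e_a\ge\Gamma/2$. For $a\in\mathcal A$ let $\Delta_a\in K_a$ be a function of $g_a$ with $|z_a(\Delta_a)|_a\le|g_a|_a+1$ and $\E(g_a,z_a(\Delta_a))_a\ge1/10$. Then $\Delta=\sum_{a\in\mathcal A}\Delta_a$ satisfies $\Pr[\|\Delta\|_1>c_*\Gamma]\ge c_0$, for universal constants $c_*,c_0>0$.
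\end{lemma}

\begin{proof}
Let $X=\sum_{a\in\mathcal A}e_a(g_a,z_a(\Delta_a))_a$. Then $\E X\ge\Gamma/20$. Since $\E|g_a|_a^2=1$ and $\E|g_a|_a^4\le3$, we have $(\E X^2)^{1/2}\le3\Gamma$. By the Paley--Zygmund inequality, $\Pr[X>\Gamma/40]\ge2c_0$ for a universal $c_0>0$.

Let $G$ be the matrix with entries $G_{ij}=\sqrt{\pi_j}\,g_{ij}$, for $i\in\bigcup_{a\in\mathcal A}I_a$ and $j\in J$. Then
\[
X=\sum_{i,j}G_{ij}\Delta_{ij}\le\|G\|_{\rm op}\|\Delta\|_1.
\]
Chevet's inequality bounds $\E\|G\|_{\rm op}$ by a constant times $(\sum_j\pi_j)^{1/2}+(\sum_a|I_a|\cdot\max_j\pi_j)^{1/2}\le3$; see~\cite[Section 8.7]{Ver18}. By Markov's inequality, $\|G\|_{\rm op}=O(1/c_0)$ outside an event of probability $c_0$.
\end{proof}

\subsection{Bounding the divergences}

\paragraph{The first bound.}
Take $\Delta(g)=\sum_a\Delta_a^0(\operatorname{sign}g_a)$, to which Lemma~\ref{lem:far} applies. Let $\mu=\max_a\mu_a$. By~\eqref{eq:share}, $\E_g\|\Delta\|_U^2\le4\mu$ for every $U$.

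Summing~\eqref{eq:var} over $a$ gives $\E\Delta_{ij}^2\le\mu\max\{p_i,p_j\}/D$. The entries are uncorrelated, so Lemma~\ref{lem:info}(b) gives $\E_g\ip\Delta B_U^2\le4\mu\|B\|_U^2/D$ for every $B$. Now $\ip\Delta B_U$ is a polynomial of degree at most two in independent signs. By Bonami's inequality~\cite[Theorem 9.21]{OD14}, its $L^q$ norm is at most $q$ times its $L^2$ norm. So Lemma~\ref{lem:lecam} applies with
\[
X_2=0,\qquad\nu_1=2\sqrt{\mu/D}\,\|\Delta(g')\|_U,\qquad\nu=4\mu/\sqrt D.
\]
It yields $n\gtrsim\sqrt D/\mu$.

\paragraph{The second bound.}
Let $m<\infty$, and repeat POVMs so that each list has exactly $m$ entries. Let $\|\cdot\|_{\rm list}^2$ be the uniform average of $\|\cdot\|_{\mathcal M}^2$ over all $nm$ entries. Then $\|\cdot\|_*^2=\frac12\|\cdot\|_{\rm list}^2+\frac12\E_U\|\cdot\|_U^2$ is an information form, and
\begin{equation}\label{eq:dom}
\|B\|_U^2\le2m\|B\|_*^2\quad\text{for every }U,\qquad\E_U\|B\|_U^2\le2\|B\|_*^2.
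\end{equation}

Let $\alpha_a$ be as in~\eqref{eq:share} for this form. We keep only the groups on which the scheme does not concentrate, namely $\mathcal A=\{a:\alpha_a\le2e_a/\Gamma\}$. Since $\sum\alpha_a\le1$, we have $\sum_{a\notin\mathcal A}e_a\le\Gamma/2$. All sums below are over $\mathcal A$.

For $a\in\mathcal A$, apply Lemma~\ref{lem:project} to $\|\cdot\|_*$ with $F_a=8\mu_ae_a/\Gamma$. Let $\Delta(g)=\sum_a\Delta_a(g_a)$. This perturbation depends on the scheme but not on the value of the seed. By~\eqref{eq:cons}, Lemma~\ref{lem:far} applies to it.

Write $\ip{\Delta(g)}{\Delta(g')}_U=X_1+X_2$, where
\[
X_1=\sum_a\Big\langle\Delta_a(g_a),\sum_{b\le a}\Delta_b(g_b')\Big\rangle_U,\qquad
X_2=\sum_a\Big\langle\sum_{b<a}\Delta_b(g_b),\Delta_a(g_a')\Big\rangle_U.
\]
For fixed $U$ and $g'$, the function $g\mapsto X_1$ has mean zero. By~\eqref{eq:lip} and~\eqref{eq:dom}, its Euclidean Lipschitz constant is at most $L_1$, where
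\[
L_1^2=\sum_a\frac{2mF_a}{k_aD}\Big\|\sum_{b\le a}\Delta_b(g_b')\Big\|_U^2.
\]
Gaussian concentration gives $(\E_g|X_1|^q)^{1/q}\lesssim\sqrt q\,L_1$.

The matrices $\Delta_b(g_b')$ are independent and have mean zero. Put $h_a=F_a/\sqrt{k_aD}$. By~\eqref{eq:cons} and~\eqref{eq:dom},
\[
\E L_1^2\le4m\sum_{b\le a}\frac{F_aF_b}{k_aD}
\le4m\sum_{b\le a}2^{-(a-b)/2}h_ah_b
\lesssim m\sum_ah_a^2
=\frac{64m}{\Gamma^2D}\sum_aw_a\mu_a^3.
\]
The second step uses $k_b/k_a\le2^{b-a}$, and the third uses $2h_ah_b\le h_a^2+h_b^2$. The same estimates hold for $X_2$, with $g$ and $g'$ exchanged. Lemma~\ref{lem:lecam} now gives the second bound of Theorem~\ref{thm:lower}. \qed

\section{Upper bound with $s$ shared bits}\label{sec:upper}

We may assume that $m=2^s$ is finite. Indeed, rounding $\min\{m,2d\}$ down to a power of two changes both target formulas by at most a constant factor.

Split the indices into blocks $B_a=\{2^a,\dots,2^{a+1}-1\}$ for $a\ge0$. We embed $\mathbb C^d$ in a larger space so that every block we use is complete. A POVM on the larger space restricts to a POVM on $\mathbb C^d$. Throughout, $\Delta=\rho-\sigma$.

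\subsection{Preliminaries}

We need a weighted form of the $\ell_2$ test of~\cite{CDVV14}, and a frame in which every vector has mostly large coordinates. The frame is obtained by the small-ball method~\cite{KM15}. Both lemmas are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:l2}
Let $Q$ be a known distribution on a finite set, and let $W_x\ge0$. One can distinguish $P=Q$ from $\sum_xW_x(P_x-Q_x)^2\ge\delta^2$, with error at most $1/20$, using
\[
O\Big(1+\delta^{-2}\big(\textstyle\sum_xW_x^2Q_x^2\big)^{1/2}+\delta^{-1}\max_x\sqrt{W_x}\Big)
\]
independent samples from $P$.
\end{lemma}

\begin{lemma}\label{lem:frame}
There are a constant $c_1>0$ and an integer $C_1$ with the following property. For $N\ge C_1h$ there exist $f_1,\dots,f_N\in[-1,1]^h$ such that $\sum_t\ket{f_t}\bra{f_t}\preceq N\eye$, and such that every $v\in\mathbb C^h$ satisfies $|\langle f_t|v\rangle|^2\ge c_1\|v\|_2^2$ for all but at most $N/100$ values of $t$.
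\end{lemma}

\subsection{Algorithm}

Let $\Lambda$ be a finite set of pairs $(a,b)$ with $a\le b$. Let $\Delta_\Lambda$ be the part of $\Delta$ in the blocks $B_a\times B_b$ and $B_b\times B_a$ with $(a,b)\in\Lambda$. Partition $\bigcup_{(a,b)\in\Lambda}B_a\times B_b$ into \emph{cells} $\lambda=I_\lambda\times B_{b_\lambda}$, where each $I_\lambda$ is a union of blocks. Choose positive weights $\tau_i$ for the rows that occur, and positive weights $\alpha_\lambda,\beta_\lambda$ for the cells, such that
\begin{equation}\label{eq:budget}
\sum_i\tau_i\le2,\qquad\sum_{\lambda:\,b_\lambda=b}\alpha_\lambda\le2\quad\text{for all }b,\qquad\sum_{\lambda:\,i\in I_\lambda}\beta_\lambda\le\tau_i\quad\text{for all }i.
\end{equation}
For a cell with $b_\lambda=b$, define
\[
L_\lambda=2^b\max\Big\{1,\frac{|I_\lambda|}m\Big\},\qquad
R_\lambda=\frac1{\alpha_\lambda}\sum_{i\in I_\lambda}\frac{p_i}{\tau_i}+\frac{2^bp_{2^b}}{\beta_\lambda}.
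\]

Let $h_\lambda\ge1$ be the least power of two with $|I_\lambda|\le2h_\lambda$. Put $N_\lambda=2C_1h_\lambda$ and $m_\lambda=\min\{m,h_\lambda\}$. Then $m_\lambda$ divides each of $m$, $N_\lambda$ and $2^b$, and $N_\lambda2^b/m_\lambda\lesssim L_\lambda$. For each cell, fix once and for all a frame $f_1,\dots,f_{N_\lambda}$ on the coordinates $I_\lambda$, as in Lemma~\ref{lem:frame}. Let $\tau$ be the diagonal matrix with entries $\tau_i$.

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Draw the shared seed $U$ uniformly from $\{0,\dots,m-1\}$.
\item In each cell $\lambda$, select the pairs $(t,j)\in[N_\lambda]\times B_{b_\lambda}$ with $t\equiv j+U\pmod{m_\lambda}$.
\item For each selected pair and each fourth root of unity $\omega$, form the vector
\[
\ket\psi=\sqrt{\frac{m_\lambda}{16N_\lambda}}\Big(\sqrt{2^{-b_\lambda}\beta_\lambda}\;\tau^{-1/2}\ket{f_t}+\omega\sqrt{\alpha_\lambda}\,\ket j\Big).
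\]
Measure every copy with the POVM consisting of all the $\ket\psi\bra\psi$ and the remainder $\eye-\sum\ket\psi\bra\psi$.
\item Test the outcomes against their distribution under $\sigma$, using Lemma~\ref{lem:l2} with $\delta^2=2^{-12}c_1\eps^2$. Outcomes from the cell $\lambda$ have weight $W_\lambda=N_\lambda2^{b_\lambda}/(m_\lambda\alpha_\lambda\beta_\lambda)$. The remainder has weight zero.
\end{enumerate}
For $m=1$ this is a fixed measurement.

\begin{theorem}\label{thm:alg}
Algorithm 1 distinguishes $\rho=\sigma$ from $\|\Delta_\Lambda\|_1\ge\eps/2$, with error at most $1/10$, using
\[
O\left(1+\frac1{\eps^2}\Big(\sum_\lambda L_\lambda R_\lambda^2\Big)^{1/2}+\frac1\eps\max_\lambda\Big(\frac{L_\lambda}{\alpha_\lambda\beta_\lambda}\Big)^{1/2}\right)\ \text{copies.}
\]
\end{theorem}

\begin{proof}
\emph{The measurement is a POVM.} Consider a cell with $b_\lambda=b$. Each $j$ lies in $N_\lambda/m_\lambda$ selected pairs, and each $t$ lies in $2^b/m_\lambda$. Summing over $\omega$ cancels the cross terms. By the frame bound, the elements of the cell sum to at most
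\[
\frac{\beta_\lambda}4\sum_{i\in I_\lambda}\frac{\ket i\bra i}{\tau_i}+\frac{\alpha_\lambda}4\sum_{j\in B_b}\ket j\bra j.
\]
By~\eqref{eq:budget}, the sum over all cells is at most $\frac34\eye$.

\emph{The noise.} Let $P$ and $Q$ be the outcome distributions under $\rho$ and $\sigma$, given the seed. The matrix $\sigma$ is diagonal and the entries of $f_t$ lie in $[-1,1]$. So every outcome $x$ of the cell satisfies
\[
Q_x\le\frac{m_\lambda}{8N_\lambda}\Big(2^{-b}\beta_\lambda\sum_{i\in I_\lambda}\frac{p_i}{\tau_i}+\alpha_\lambda p_{2^b}\Big)=\frac{R_\lambda}{8W_\lambda}.
\]
The cell has $O(L_\lambda)$ outcomes. Hence $\sum_xW_x^2Q_x^2\lesssim\sum_\lambda L_\lambda R_\lambda^2$ for every seed. Also $W_\lambda\lesssim L_\lambda/(\alpha_\lambda\beta_\lambda)$.

\emph{The signal.} For $j\in B_{b_\lambda}$ let $v_{\lambda j}=(\Delta_{ij}/\sqrt{\tau_i})_{i\in I_\lambda}$, and let $S=\sum_{\lambda,j}\|v_{\lambda j}\|_2^2$. The trace norm of a matrix is at most the sum of the Euclidean norms of its rows. Apply this to the blocks of $\Delta_\Lambda$ on or above the diagonal, and to the adjoint of the rest. By Cauchy--Schwarz, $\|\Delta_\Lambda\|_1\le2\sqrt{2S}$. So $S\ge\eps^2/32$ under the alternative.

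For a selected pair put $\zeta=\langle f_t|v_{\lambda j}\rangle$. Then
\[
\bra\psi\Delta\ket\psi=\frac{m_\lambda}{16N_\lambda}\Big(y+2\sqrt{2^{-b}\alpha_\lambda\beta_\lambda}\,\operatorname{Re}(\omega\zeta)\Big),
\]
where $y$ does not depend on $\omega$. We have $\sum_\omega\operatorname{Re}(\omega\zeta)=0$ and $\sum_\omega(\operatorname{Re}(\omega\zeta))^2=2|\zeta|^2$. Therefore
\begin{equation}\label{eq:signal}
\sum_xW_x(P_x-Q_x)^2\ge\frac1{32}\sum_{\lambda,j}\ \frac{m_\lambda}{N_\lambda}\sum_{t\equiv j+U}|\langle f_t|v_{\lambda j}\rangle|^2.
\end{equation}

Call $(\lambda,j)$ \emph{bad} if more than half of its selected indices $t$ are exceptional for $v_{\lambda j}$ in Lemma~\ref{lem:frame}. The residue of $j+U$ is uniform, so by Markov's inequality this has probability at most $1/50$. By Markov's inequality again, with probability at least $24/25$ the bad pairs contribute at most $S/2$ to the sum defining $S$. In that case the right side of~\eqref{eq:signal} is at least $c_1S/128\ge\delta^2$. Lemma~\ref{lem:l2} completes the proof.
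\end{proof}

To control the entries outside $\Lambda$ we use H\"older's inequality. For a state $\rho$ and orthogonal projections $\Pi,\Pi'$, it gives
\begin{equation}\label{eq:holder}
\|\Pi\rho\Pi'\|_1\le\sqrt{\Tr\rho\Pi\cdot\Tr\rho\Pi'}.
\end{equation}

\subsection{The upper bound in Theorem~\ref{thm:main}}

The argument needs only an integer $r\ge\operatorname{rank}\sigma$ and a number $\bar p$ with $\eps\le\min\{1,r\bar p\}$. Let $\Lambda$ consist of all pairs $a\le b\le\log_2r$. Put $q_a=\max\{p_{2^a},\bar p\}$ and
\[
Z=\sum_{a\le\log_2r}2^aq_a^{1/2},\qquad Y=\sum_{a\le\log_2r}2^aq_a^{2/5}.
\]
Note that $Z\ge1$ and $Y\ge r\bar p^{2/5}$. We use two kinds of cells.

\paragraph{Row blocks with $2^a\le m$.}
For each $b$, merge all such blocks with $a\le b$ into one cell. Put
\[
\tau_i=q_a^{1/2}/Z\quad(i\in B_a),\qquad\alpha_\lambda=1,\qquad\beta_\lambda=2^bq_b/Z^2.
\]
The last condition in~\eqref{eq:budget} holds because $\sum_{b\ge a}2^bq_b\le q_a^{1/2}Z$. Here $L_\lambda\le2^{b+1}$ and $R_\lambda\le2Z^2$. So over these cells,
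\[
\sum_\lambda L_\lambda R_\lambda^2\lesssim rZ^4,\qquad
\frac{L_\lambda}{\alpha_\lambda\beta_\lambda}\le\frac{2Z^2}{\bar p}\le\frac{2rZ^4}{\eps^2}.
\]

\paragraph{Row blocks with $2^a>m$.}
Make each $B_a\times B_b$ a cell. Put
\[
\tau_i=q_a^{2/5}/Y\quad(i\in B_a),\qquad\alpha_\lambda=2^aq_a^{2/5}/Y,\qquad\beta_\lambda=2^bq_bq_a^{-1/5}/Y^2.
\]
The last condition in~\eqref{eq:budget} holds because $\sum_{b\ge a}2^bq_b\le q_a^{3/5}Y$. Here $L_\lambda=2^{a+b}/m$ and $R_\lambda\le2q_a^{1/5}Y^2$. So over these cells,
\[
\sum_\lambda L_\lambda R_\lambda^2\lesssim\frac{rY^5}m,\qquad
\frac{L_\lambda}{\alpha_\lambda\beta_\lambda}\le\frac{Y^3}{m\bar p^{6/5}}\le\frac{Y^5}{m\eps^2}.
\]

Each kind of cell contributes at most $1$ to each of the first two sums in~\eqref{eq:budget}. Thus Theorem~\ref{thm:alg} applies, with
\begin{equation}\label{eq:ZY}
O\big(\sqrt r\,(Z^2+Y^{5/2}/\sqrt m)/\eps^2\big)
\end{equation}
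copies.

Let $\Pi$ project onto the blocks in use, so that $\Tr\sigma\Pi=1$ and $\Delta_\Lambda=\Pi\Delta\Pi$. Measure $O(\eps^{-2})$ further copies with $\{\Pi,\eye-\Pi\}$, and reject if the second outcome ever occurs. This never rejects $\sigma$. It rejects with probability at least $9/10$ if $\Tr\rho(\eye-\Pi)>\eps^2/16$. Otherwise~\eqref{eq:holder} gives $\|\Delta-\Delta_\Lambda\|_1\le\eps/2$, and Algorithm 1 detects any $\eps$-far state.

Finally, for $\gamma\in\{1/2,2/5\}$ we have $\sum_a2^aq_a^\gamma\le2\sum_ip_i^\gamma+2r\bar p^\gamma$. With $r=\operatorname{rank}\sigma$ and $\bar p=p_{\lceil r/2\rceil}$, this is at most $6\|\sigma\|_\gamma^\gamma$. So~\eqref{eq:ZY} proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
The first claim follows from $\|\sigma\|_{2/5}/\|\sigma\|_{1/2}=2^{s^*/2}$. For the second, the lower bound is Theorem~\ref{thm:main} with $\sigma=\eye/d$. For the upper bound take $r=d$ and $\bar p=1/d$ in~\eqref{eq:ZY}. Then $Z\lesssim d^{1/2}$ and $Y\lesssim d^{3/5}$ for every $\sigma$.
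\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:all}}

Let $\eta=c_2\eps/\log(1/\eps)$ and $\ell=\log_2(1/\eta)$. Choose the constant $c_2$ so that $\ell\eta\le\eps/200$. Write $\Psi=\Psi_m(\sigma,\eta)$. We show that $O(\sqrt\ell\,\Psi)$ copies suffice. Since $\ell\lesssim\log(1/\eps)$, the theorem then follows from~\eqref{eq:scale}.

Let $t_a$ be $2T_{\lceil2^{a-1}\rceil}$ rounded up to an integer power of two, with zero left unchanged. The sequence $t_a$ is nonincreasing and $t_0=2$. It satisfies $t_a\ge2^ap_{2^a}$ and $t_a\ge T_{2^a}$. Put
\[
\Lambda=\{(a,b):a\le b,\ t_at_b\ge16\eta^2\}.
\]

\paragraph{The entries in $\Lambda$.}
Make each pair in $\Lambda$ a cell. For each row block $a$ that occurs, let $b(a)$ be the largest $b$ with $(a,b)\in\Lambda$, and let
\[
\kappa_a=2^at_a\big(2^{b(a)}\max\{1,2^a/m\}\big)^{1/2}.
\]
The indices $k=\lceil2^{a-1}\rceil$ and $l=\lceil2^{b(a)-1}\rceil$ satisfy $T_kT_l\ge\eta^2$. Hence $\kappa_a\lesssim\eta^2\Psi$.

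On these row blocks $t_a\in[4\eta,2]$ takes $O(\ell)$ values. While $t_a$ is constant, so is $b(a)$, and $\kappa_a$ at least doubles at each step. Therefore
\[
Z:=\sum_a\kappa_a^{2/5}\lesssim\ell\,(\eta^2\Psi)^{2/5}.
\]
For the cell $\lambda=(a,b)$ and $i\in B_a$, put
\[
\alpha_\lambda=\kappa_a^{2/5}/Z,\qquad\tau_i=2^{-a}\kappa_a^{2/5}/Z,\qquad\beta_\lambda=\tfrac17\,2^{-(b(a)-b)/4}\tau_i.
\]
These weights satisfy~\eqref{eq:budget}. Since $2^bp_{2^b}\le t_b\le t_a$, we have $R_\lambda\le8\cdot2^at_a2^{(b(a)-b)/4}/\alpha_\lambda^2$. It follows that
\[
\sum_\lambda L_\lambda R_\lambda^2\lesssim Z^4\sum_{(a,b)\in\Lambda}\kappa_a^{2/5}\,2^{-(b(a)-b)/2}\lesssim Z^5,\qquad
\frac{L_\lambda}{\alpha_\lambda\beta_\lambda}\le\frac{7\kappa_a^2}{t_a^2\alpha_\lambda^2}\le\frac{Z^2\kappa_a^{6/5}}{\eta^2}.
\]
By Theorem~\ref{thm:alg}, the number of copies used by Algorithm 1 is
\[
O\big(1+\ell^{5/2}\eta^2\Psi/\eps^2+\ell\eta\Psi/\eps\big)=O(\sqrt\ell\,\Psi).
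\]

\paragraph{The entries outside $\Lambda$.}
We check the condition
\begin{equation}\label{eq:mass}
\sum_{i\ge2^a}\rho_{ii}\le4(t_a+\eta^2)\qquad\text{for all }a.
\end{equation}
Measure $n'=O(\eta^{-2})=O(\Psi)$ further copies in the standard basis. For each value $t$ of the sequence, take the first $a$ with $t_a=t$. Reject if the frequency of outcomes $i\ge2^a$ exceeds $2(t+\eta^2)$.

By Chebyshev's inequality, $\sigma$ is rejected with probability at most $\sum_tt/(n'(t+\eta^2)^2)=O(1/(n'\eta^2))$, because the nonzero values $t$ are distinct powers of two. Likewise, a state violating~\eqref{eq:mass} passes with probability at most $1/(n'\eta^2)$. We choose $n'$ so that both probabilities are below $1/10$.

Now suppose that $\rho$ satisfies~\eqref{eq:mass}, as $\sigma$ does. The blocks missing from $\Delta_\Lambda$ are the ordered pairs $(a,b)$ with $t_at_b<16\eta^2$. We split them into rectangles and apply~\eqref{eq:holder} to each.
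\begin{itemize}
\item The rows with $t_a<8\eta^2$, together with all columns, form one rectangle. These rows have mass at most $36\eta^2$, so the rectangle has trace norm at most $6\eta$.
\item For each of the at most $2\ell$ values $t\in[8\eta^2,2]$, take the rows with $t_a=t$ and the columns with $t_b<16\eta^2/t$. Their masses are at most $5t$ and $72\eta^2/t$, so the rectangle has trace norm at most $19\eta$.
\end{itemize}
These bounds hold for both $\rho$ and $\sigma$. Hence $\|\Delta-\Delta_\Lambda\|_1\le2(6+38\ell)\eta\le\eps/2$. So an $\eps$-far state either violates~\eqref{eq:mass} or has $\|\Delta_\Lambda\|_1\ge\eps/2$. In both cases it is rejected with probability at least $9/10$, while $\sigma$ passes both tests with probability at least $4/5$. \qed

\appendix

\section{Missing proofs in the lower bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:info}}

Consider first a single POVM, and let $Q_x=\Tr\sigma M_x$. Positivity of $M_x$ gives $\Tr(E_{ij}M_x)^2\le4(M_x)_{ii}(M_x)_{jj}$. Since $\sum_ip_i(M_x)_{ii}=Q_x$, the sum in (a) is at most $4\sum_x(M_x)_{jj}=4$. This bound is preserved by averaging.

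For (b), let $A=\sum_{i<j}A_{ij}E_{ij}$ with real coefficients. Write $A=\sigma L+L^\dagger\sigma$, where $L_{ij}=A_{ij}/p_i$ for $i<j$ and all other entries of $L$ are zero. By Cauchy--Schwarz,
\[
\Tr(AM_x)^2\le4|\Tr(\sigma LM_x)|^2\le4Q_x\Tr(L^\dagger\sigma LM_x).
\]
Hence $\|A\|^2\le4\sum_{i<j}A_{ij}^2/p_i$, and this too is preserved by averaging. Now take $A_{ij}=p_i\ip{E_{ij}}B$, and let $S$ be the sum in (b). Then $S=\ip AB\le2\sqrt S\,\|B\|$. \qed

\subsection{Proof of Lemma~\ref{lem:lecam}}

Let $\mathcal D$ be the law of $g$ conditioned on $\|\Delta(g)\|_1>\eps$. Its density with respect to the law of $g$ is at most $1/c_0$. Given $U$, let $\mathcal L_g$ be the likelihood ratio of the $n$ outcomes under $\sigma+\Delta(g)$ against $\sigma$. Since the scheme certifies $\sigma$,
\[
\frac13\le\frac12\,\E_U\E_\sigma\Big|\int(\mathcal L_g-1)\,d\mathcal D(g)\Big|.
\]
Let $\mathcal G_U$ be the set of $g$ with $\max\{\nu_1(U,g),\nu_2(U,g)\}\le K\nu$, where $K^2=12/c_0$. By Markov's inequality, $\E_U\mathcal D(\mathcal G_U^c)\le1/6$. Since $\E_\sigma|\mathcal L_g-1|\le2$, it follows that
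\begin{equation}\label{eq:trunc}
\frac13\le\E_U\E_\sigma\Big|\int_{\mathcal G_U}(\mathcal L_g-1)\,d\mathcal D(g)\Big|.
\end{equation}

Let $\mathcal M_1,\dots,\mathcal M_n$ be the POVMs selected by $U$. The outcomes are independent given $U$, so
\[
\E_\sigma(\mathcal L_g-1)(\mathcal L_{g'}-1)=\prod_{t=1}^n\big(1+\ip{\Delta(g)}{\Delta(g')}_{\mathcal M_t}\big)-1.
\]
Each factor is nonnegative. So the right side is at most
\[
e^{n(X_1+X_2)}-1\le\tfrac12\big(e^{2n|X_1|}-1\big)+\tfrac12\big(e^{2n|X_2|}-1\big).
\]
Integrate over $g,g'\in\mathcal G_U$, expand the exponentials, and use the moment assumptions with $q^q\le e^qq!$. This gives
\[
\E_\sigma\Big(\int_{\mathcal G_U}(\mathcal L_g-1)\,d\mathcal D\Big)^2\le c_0^{-2}\sum_{q\ge1}(2enK\nu)^q.
\]
If $n\nu$ is below a small constant depending on $c_0$, this is less than $1/9$, which contradicts~\eqref{eq:trunc}. \qed

\section{Missing proofs in the upper bound}\label{app:upper}

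\subsection{Proof of Lemma~\ref{lem:l2}}

Given samples $x_1,\dots,x_n$ with $n\ge2$, let $Y_t$ be the vector with entries $\sqrt{W_x}(\mathbf 1\{x_t=x\}-Q_x)$. Its mean $y$ satisfies $\|y\|_2^2=S$, where $S=\sum_xW_x(P_x-Q_x)^2$. Its covariance satisfies $0\preceq\Sigma\preceq\operatorname{diag}(W_xP_x)$. Hence
\[
\|\Sigma\|_{\rm HS}\le V:=\Big(\sum_xW_x^2Q_x^2\Big)^{1/2}+\sqrt{S\max_xW_x}.
\]
The statistic $\hat S=\frac1{n(n-1)}\sum_{t\ne t'}\ip{Y_t}{Y_{t'}}$ has mean $S$ and variance
\[
\frac{4y^\top\Sigma y}n+\frac{2\|\Sigma\|_{\rm HS}^2}{n(n-1)}\le\frac{4SV}n+\frac{4V^2}{n^2}.
\]
With the stated number of samples, $V/n$ is at most a small constant times $\max\{S,\delta^2\}$. Reject when $\hat S>\delta^2/2$, and apply Chebyshev's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:frame}}

Draw the $f_t$ independently and uniformly from $[-1,1]^h$. They are sub-Gaussian with covariance $\eye/3$. For $C_1$ large, their sample second-moment matrix is within $2/3$ of $\eye/3$ in operator norm with probability at least $3/4$~\cite[Theorem 4.6.1]{Ver18}. This gives the first property.

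For a real unit vector $v$, Ball's theorem~\cite{Ball86} bounds the density of $\langle f_t|v\rangle$ by $1/\sqrt2$. Let $\phi:\mathbb R\to[0,1]$ be $1/\delta$-Lipschitz, equal to one on $[-\delta,\delta]$ and zero outside $[-2\delta,2\delta]$. Then $\E\phi(\langle f_t|v\rangle)\le3\delta$. Symmetrization and the contraction principle, with independent signs $\xi_t$, give
\[
\E\sup_{\|v\|_2=1}\frac1N\sum_t\phi(\langle f_t|v\rangle)
\le3\delta+\frac2{\delta N}\E\Big\|\sum_t\xi_tf_t\Big\|_2
\le3\delta+\frac2\delta\sqrt{\frac hN}.
\]
Choose $\delta$, and then $C_1$, so that this is at most $1/400$. With probability at least $3/4$ the supremum is at most $1/100$. So some choice of the $f_t$ has both properties for real $v$, with constant $\delta^2$. For complex $v$, apply this to the larger of its real and imaginary parts, and take $c_1=\delta^2/2$. \qed

\end{document}
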